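# Multi-View Clustering without a Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) clusters a mixture of $k$ distributions from two conditionally uncorrelated views, provided that their cross-covariance has rank $k-1$. Without such a rank condition, the available guarantee for Gaussians with unknown covariances and arbitrary weights comes from treating all the views as one. This takes time $d^{O(k)}$ in dimension $d$.

We determine what extra views are worth when no rank condition holds. Suppose that each pair of components is separated in $s$ views, and let $D$ be the least integer with $\binom{s+D}{s}>k$. We cluster in time $d^{O(D)}$, up to factors polynomial in the inverse of the smallest mixing weight, and we prove a statistical query lower bound of $d^{\Omega(D)}$. Thus two views reduce the exponent from $k$ to $\Theta(\sqrt k)$, any fixed number $s$ of views reduces it to $\Theta(k^{1/s})$, and polynomial time is reached at $k^{\Omega(1)}$ views. The views may be strongly correlated within each cluster. We treat mixtures of Gaussians and, at a larger separation, mixtures of log-concave distributions.

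## 1 Introduction

Data often come in several views, such as the sound and the video of a speaker. If the views share the cluster label but have their own noise, one expects clustering to become easier. Chaudhuri, Kakade, Livescu and Sridharan [CKLS09] proved a statement of this kind. Their algorithm uses CCA to find the span of the component means, and it is affine invariant, so the shapes of the clusters need not be known.

Their theorem requires the $k$ means to be affinely independent in each view. This excludes the standard hard instance of clustering, the "parallel pancakes" whose means lie on a line [DKS17]. So the theorem leaves open how much of the gain is due to the views and how much to the rank condition. When the means lie on a line in each view, the cross-covariance can vanish, however well the clusters are separated.

We show that the views help even then, and we find the rate. With $s$ views, the exponent of the dimension is governed by the degree a polynomial in $s$ variables needs in order to vanish at $k$ given points.

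### 1.1 Related Work

Separated spherical Gaussians can be clustered in polynomial time [VW02, LL22]. For unknown covariances, Brubaker and Vempala [BV08] give an affine-invariant algorithm under a Fisher condition, which also forces the means to be affinely independent. For general separated Gaussians the best known cost is $d^{O(k)}$ times a function of the minimum weight $w_{\min}$ [BK20, DHKK20, BDJ+22]. The recent density estimator of [CK26] has an exponent polynomial in $1/w_{\min}$ for unrestricted covariances.

If all covariances are equal, [ABB+24], building on [BS23], cluster in time $d^{O(\log^2(1/w_{\min}))}$ times a function of $w_{\min}$. Statistical query algorithms need cost $d^{\Omega(k)}$ in general [DKS17], and $d^{\Omega(\log k)}$ for uniform weights [DKK+25].

In the multi-view setting, three views of full rank remove the need for separation [AHK12]. More views permit more components than dimensions if the means are randomly perturbed [BCMV14]. For product distributions, [CR08] assume that the separation is spread over many coordinates. Our requirement that each pair be separated in $s$ views is in the same spirit. We know of no earlier algorithm with exponent $o(k)$ for two views with unrestricted ranks, covariances and weights.

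Our proofs draw on two lines of work.

1. Generalized PCA [VMS05] clusters a union of subspaces by differentiating polynomials that vanish on it. Finding such a polynomial by counting dimensions, and then examining its derivatives, is also the method used for the joints problem [GK10]. Comparing a polynomial pointwise with its gradient is the strong anti-concentration of [Kan12]. Our clean-up step uses the estimator and the filtering idea of [DKK+19].
2. Our lower bound follows the moment-matching method of [DKS17] and the correlation argument of [FGR+17]. Constructions with several hidden directions appear in [BRST21] and, with nearly uniform weights, in [DKPZ23].

### 1.2 This Work

Our main tool is a test for whether two points lie in the same cluster. Cut their difference into one piece per view. Then ask whether some polynomial map of degree $D$ has, at every sample point, derivatives along these pieces that are large compared with its value. This is a semidefinite program.

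If the points lie in different clusters, the pieces supply $s$ independent directions in which the data are concentrated near $k$ points. A polynomial vanishing at those points gives the required map. If they lie in the same cluster, every piece is short relative to that cluster's covariance. A low-degree polynomial cannot vary so quickly throughout the cluster, so no such map exists.

This test handles all log-concave distributions when the separation is polynomial in $d$. For Gaussians, we require one map to serve many pairs at once. The resulting program computes the size of the largest cluster in any subset of the data, and it needs a separation that is only logarithmic in $d$.

Two limitations should be kept in mind. Our separation is a larger power of $k$ than the $k^{1/4}$ of [CKLS09], and it is needed in $s$ views rather than one. Also, for fixed $s$ the matching lower bound uses very unequal weights, as in [DKS17]. The threshold of $k^{\Omega(1)}$ views holds even for nearly equal weights.

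## 2 The Setting

A sample is a vector $x=(x^{(1)},\dots,x^{(m)})\in\mathbb R^d$ made of $m$ views. Let $\Pi_a$ be the $d\times d$ coordinate projection onto view $a$. The sample comes from component $F_i$ with probability $w_i\ge w_{\min}$, for $i=1,\dots,k$. Component $F_i$ has mean $\mu_i$ and covariance $\Sigma_i\succ0$. The block-diagonal part of $\Sigma_i$ is
$$B_i=\sum_a\Pi_a\Sigma_i\Pi_a .$$

**Assumption 1 (Weak Multi-View Condition)** *For some $\kappa\ge1$ and all $i$, we have $B_i\preceq\kappa\Sigma_i$.*

Conditionally uncorrelated views have $\kappa=1$. Two views whose canonical correlations within each component are at most $\rho$ have $\kappa\le1/(1-\rho)$. Some such assumption is necessary, because exact copies of one view add nothing.

**Assumption 2 (Separation in $s$ Views)** *For each pair $i\ne j$ there are $s$ distinct views, and in each of them a vector $u$ supported on that view, such that*
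$$\max_l u^\top\Sigma_l u\le1\qquad\text{and}\qquad|\langle u,\mu_i-\mu_j\rangle|\ge\Delta .$$

We fix such vectors and call them *witnesses*. The witnesses and their views are unknown and may depend on the pair. The condition $\|\mu_i-\mu_j\|\ge\Delta\sigma^*$ of [CKLS09] in a view provides witnesses in that view, namely the rescaled differences of the means. Both assumptions are invariant under invertible affine maps of the individual views.

We take $k\ge2$ and $1\le s\le k$, and define
$$D=\min\Big\{t:\binom{s+t}{s}>k\Big\}.$$
Elementary estimates give $k^{1/s}-1<D\le(s!\,k)^{1/s}$ and $D>\log k/\log(s+1)$. Some values follow.

| Separating views $s$ | $1$ | $2$ | fixed | $\lceil\log_2k\rceil$ | $\lceil k^\epsilon\rceil$, $k$ large | $k$ |
|---|---|---|---|---|---|---|
| $D$ | $k$ | about $\sqrt{2k}$ | $\Theta(k^{1/s})$ | $\Theta(\log k)$ | at most $1/\epsilon+1$ | $1$ |

The algorithms are given $k,s,\kappa,w_{\min}$ and a failure probability $\delta\in(0,1/3)$. An upper bound on the number of components may be used for $k$. They receive a set $X$ of $n$ independent samples, where
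$$n\ge(2d)^{CD}\Big(\frac{k\log(1/\delta)}{w_{\min}}\Big)^{C}.\tag{1}$$
Let $X_i$ be the set of samples drawn from $F_i$, let $n_i=|X_i|$, and put $\ell=\log(n/\delta)$.

The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences. The Jacobian of a map $P$ is $J_P$. As is customary, we count arithmetic operations and treat semidefinite programs and eigenvalue problems as solvable in polynomial time.

### 2.1 A Summary of Our Results

The number $D$ enters through the following lemma.

**Lemma 1 (Interpolation Lemma)** *Let $c_1,\dots,c_k\in\mathbb R^s$ and $R>0$. There is a vector-valued polynomial map $P_0$ on $\mathbb R^s$, of degree at most $D$ and with no zeros, such that*
$$\|J_{P_0}(y)\|_F^2\ge\frac{\|P_0(y)\|^2}{3R^2}\qquad\text{whenever }\min_i\|y-c_i\|\le R .$$

The bound does not depend on how the points are placed. This is why no rank condition or condition number appears in our theorems.

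**Theorem 1 (Gaussians)** *Let the components be Gaussian. Suppose that (1) and Assumptions 1 and 2 hold, with*
$$\Delta\ge Ck^3s^{3/2}\sqrt{\kappa D}\,\log(n/\delta).$$
*Algorithm 2 runs in time $\mathrm{poly}(n)$. With probability at least $1-\delta$, it outputs a classifier $\Phi$ such that, after relabeling,*
$$\Pr_{x\sim F_i}[\Phi(x)\ne i]\le ke^{-c\Delta^2}\qquad\text{for every }i.$$

In particular, such a classifier labels $n$ fresh samples without any error, with probability at least $1-\delta$.

**Theorem 2 (Log-concave Distributions)** *Let the components be log-concave. Suppose that (1) and Assumptions 1 and 2 hold, with*
$$\Delta\ge C\sqrt{\kappa s}\,D^2d^{3/2}\log^2(n/\delta).$$
*Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability at least $1-\delta$, it outputs the partition $X_1,\dots,X_k$.*

A statistical query algorithm with tolerance $\lambda$ submits functions $q:\mathbb R^d\to[-1,1]$. For each one, an oracle returns the expectation of $q$ to within $\lambda$.

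**Theorem 3 (Lower Bound)** *Fix $k$ and $s$. Let $d\to\infty$ through multiples of $s$, and let $1\le\Delta\le\exp(d^{1/4})$. There are a finite family of Gaussian mixtures and an oracle with the following properties.*

1. *Each mixture has between $2$ and $k$ components, a common covariance, and $s$ conditionally independent views. It satisfies Assumption 2.*
2. *Suppose an algorithm makes at most $\exp(d^{1/4})$ queries of tolerance $d^{-D/9}$ to a uniformly random member of the family, and outputs $\Phi:\mathbb R^d\to[k]$. Then, with probability $1-o(1)$,*
$$|F_i(\Phi=b)-F_j(\Phi=b)|\le2d^{-1/9}\qquad\text{for all }i,j,b.$$

*If $D$ is replaced by $c\min\{D,\log k\}$, the mixtures can be taken to have exactly $k$ components, with weights in $[\frac1{2k},\frac3{2k}]$.*

In other words, the output label is asymptotically independent of the true label. For large $d$ and suitable $\Delta$, these mixtures satisfy the hypotheses of Theorems 1 and 2.

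For fixed $\epsilon>0$, our algorithms therefore run in polynomial time with $k^\epsilon$ separating views. With $k^{o(1)}$ views, no statistical query algorithm has cost polynomial in $d$ and $k$, even for nearly equal weights.

## 3 Clustering Algorithms

Call a vector-valued polynomial map $P$ on $\mathbb R^d$ *admissible* if it has degree at most $D$ and no zero in $X$. Its *score* at $y\in X$ in direction $\xi$ is
$$\tau_P(y,\xi)=\frac{\sum_a\|J_P(y)\Pi_a\xi\|^2}{\|P(y)\|^2}.$$

The score extends the objective of CCA. Take two centered views and $P(x)=\langle u,x^{(1)}\rangle-\langle v,x^{(2)}\rangle$, where the two terms have unit variance and correlation $\rho$. Average the numerator and the denominator of $\tau_P(y,x-z)$ over independent samples $x,y,z$. The ratio of the averages is $2/(1-\rho)$.

Write $P=A\phi$, where $\phi$ lists the monomials of degree at most $D$. The numerator and the denominator of the score are linear in the positive semidefinite matrix $A^\top A$. After scaling, admissibility says that $\|P(y)\|^2\ge1$ on $X$. So each search for $P$ below becomes a semidefinite program of size $\mathrm{poly}(n)$ once the denominators are cleared.

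Put $r=C_1\ell$ in the log-concave case and $r=C_1\sqrt\ell$ in the Gaussian case. We fix large constants $C_1,C_2$ and a small constant $\eta\le1/100$ before choosing the constants in (1) and in the theorems.

**Algorithm 1.**

1. For each pair $x,z\in X$, decide whether some admissible $P$ has $\tau_P(y,x-z)\ge C_2\kappa D^4d^3r^2$ for all $y\in X$.
2. Join $x$ and $z$ if there is no such $P$, and output the connected components.

For Gaussians, put $L=4\kappa D/\eta^2$. For $S\subseteq X$, let $\mathrm{top}(S)$ be the least integer $b$ for which some admissible $P$ satisfies
$$\sum_{x\in S}\Big(1-\frac{\tau_P(y,x-z)}{L}\Big)_+\le b\qquad\text{for all }y,z\in X.\tag{2}$$

We also use the *robust estimator* of [DKK+19, Theorem 1.2]. Its input is $n'\ge\tilde\Omega(d^2\log^5(1/\delta')/\epsilon^2)$ samples from an arbitrary Gaussian, after an adversary has inspected them and replaced at most an $\epsilon$ fraction. In polynomial time, and with probability $1-\delta'$, it returns a Gaussian within total variation distance $O(\epsilon\log^{3/2}(1/\epsilon))$ of the true one. We take $\delta'=\delta/n^5$.

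Let $\epsilon_0$ be the first term of the halving sequence $10\eta,5\eta,\dots$ that is at most $\eta w_{\min}/4$. Put $T=9r^2$ and $n_0=\epsilon_0w_{\min}n/(dT)$.

**Algorithm 2.** Set $S=X$. Repeat Steps 1–3 while $|S|\ge w_{\min}n/4$, at most $k$ times. Then perform Step 4.

1. Find $P$ satisfying (2) with $b=\mathrm{top}(S)$. For $y,z\in X$, form
$$U_{y,z}=\{x\in S:\tau_P(y,x-z)\le\eta L\}.$$
Let $U$ be one of these sets with the largest value of $\mathrm{top}$.
2. For $\epsilon=10\eta,5\eta,\dots,\epsilon_0$:
   - (a) Run the robust estimator on $U$ with parameter $2\epsilon$, obtaining $N(\hat\mu,\hat\Sigma)$. Write $\hat x=\hat\Sigma^{-1/2}(x-\hat\mu)$.
   - (b) Reset $U=\{x\in X:\|\hat x\|^2\le dT\}$.
   - (c) Let $v$ be a top unit eigenvector of $\sum_{x\in U}\hat x\hat x^\top$. If at least $n_0$ points of $U$ have $\langle v,\hat x\rangle^2>T$, delete these points and repeat (c).
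3. Record the last estimate $(\hat\mu,\hat\Sigma)$, and remove $U$ from $S$.
4. Among the recorded estimates, say that $i$ *beats* $j$ at $x$ if
$$(\hat\mu_i-\hat\mu_j)^\top(\hat\Sigma_i+\hat\Sigma_j)^{-1}\Big(x-\frac{\hat\mu_i+\hat\mu_j}2\Big)>0 .$$
Let $\Phi(x)$ be the index that beats all others, or any index if there is none.

## 4 Proofs

PROOF (of Lemma 1): By rescaling, assume $R=1$. The polynomials of degree at most $D$ on $\mathbb R^s$ form a space of dimension greater than $k$. So some nonzero $p$ in this space vanishes at every $c_i$. Let
$$P_0=(p,\nabla p,\dots,\nabla^Dp),$$
where $\nabla^tp$ is the full tensor of derivatives of order $t$. Since $p\ne0$, this map has no zeros. Writing $a_t=\|\nabla^tp(y)\|_F$, we have
$$\|P_0(y)\|^2=\sum_{t\ge0}a_t^2,\qquad\|J_{P_0}(y)\|_F^2=\sum_{t\ge1}a_t^2 .$$
Suppose $\|y-c_i\|\le1$. Expanding $p(c_i)=0$ around $y$ gives $a_0\le\sum_{t\ge1}a_t/t!$. By Cauchy–Schwarz, $a_0^2\le2\sum_{t\ge1}a_t^2$, which proves the claim. $\square$

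The next lemma collects what we need from the sample.

**Lemma 2 (Sample Lemma)** *With probability at least $1-\delta/2$, the following hold for every $i$.*

- *(a) $n_i\ge w_{\min}n/2$.*
- *(b) Every $x\in X_i$ has $\|B_i^{-1/2}(x-\mu_i)\|\le r\sqrt d$, and $|\langle u,x-\mu_i\rangle|\le r$ for every witness $u$.*
- *(c) $X_i$ meets every set $\{q\ge0\}$ of $F_i$-measure at least $81^{-D}/4$, where $q$ is a polynomial of degree at most $2D$.*
- *(d) In the Gaussian case, the points $\bar x=\Sigma_i^{-1/2}(x-\mu_i)$, for $x\in X_i$, have norm at most $r\sqrt d$. Their empirical mean and second moment are within $\epsilon_0$ of $0$ and $I$, in Euclidean and operator norm. For every unit vector $v$, at most $C\sqrt{nd\ell}$ of them have $|\langle v,\bar x\rangle|>r$.*

PROOF: Part (a) is a Chernoff bound. For the other parts, condition on the labels.

For (b), note that $\mathbf E\|B_i^{-1/2}(x-\mu_i)\|^2=\mathrm{tr}(B_i^{-1}\Sigma_i)=d$. A seminorm of a centered Gaussian vector exceeds $t$ times its root mean square with probability at most $2e^{-ct^2}$. For a log-concave vector, Borell's lemma gives the bound $2e^{-ct}$. Take a union bound over the samples and the at most $sk^2$ witnesses.

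The sets in (c) have VC dimension at most $(d+1)^{2D}$. So (c) follows from the $\epsilon$-net theorem [HW87] and (1).

In (d), the norm bound is proved as in (b). The empirical mean and second moment have error at most $C\sqrt{d\ell/n_i}\le\epsilon_0$. The last statement is the VC uniform convergence bound for half-spaces, together with $2ne^{-r^2/2}\le1$. $\square$

In the proofs of Theorems 1 and 2 we work on this event. Lemmas 3–6 assume the hypotheses of Theorem 1. We first show that a single map gives a high score to every pair from different clusters.

**Lemma 3 (Certificate Lemma)** *There is an admissible $P$ such that $\tau_P(y,x-z)\ge L$ for all $y\in X$ and all $x,z\in X$ in different clusters.*

PROOF: Let $W$ be the matrix whose rows are the witnesses. For $x\in X_i$, put $e_x=x-\mu_i$. Each row of $W$ is supported on one view, so Lemma 2(b) gives
$$\sum_a\|W\Pi_ae_x\|^2=\|We_x\|^2\le sk^2r^2 .$$
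Keep the sample fixed, and let $G$ be a standard Gaussian matrix with $s$ rows and one column per witness. With probability at least $3/4$, it stretches each of the $n(m+1)$ vectors $We_x$ and $W\Pi_ae_x$ by a factor of at most $C\sqrt{s\ell}$. In that case, with $R=Csk\ell$,
$$\|GWe_x\|\le R,\qquad\sum_a\|GW\Pi_ae_x\|^2\le R^2\qquad\text{for all }x\in X.\tag{3}$$

For a pair $i\ne j$, let $a_1,\dots,a_s$ be its separating views. Let $H_{ij}$ be the $s\times s$ matrix with columns $GW\Pi_{a_b}(\mu_i-\mu_j)$. The vectors $W\Pi_{a_b}(\mu_i-\mu_j)$ have disjoint supports and norms at least $\Delta$. Hence $H_{ij}$ is a standard Gaussian matrix times a diagonal matrix with entries at least $\Delta$.

A standard Gaussian $s\times s$ matrix has least singular value below $t/\sqrt s$ with probability at most $Ct$ [Ede88]. We can therefore fix $G$ so that (3) holds and $\sigma_{\min}(H_{ij})\ge c\Delta/(k^2\sqrt s)$ for every pair.

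Apply Lemma 1 to the points $GW\mu_i$ with radius $R$, and set $P(y)=P_0(GWy)$. By (3), the conclusion of that lemma holds at $GWy$ for every $y\in X$.

Take $x\in X_i$ and $z\in X_j$, and let $H$ have columns $GW\Pi_{a_b}(x-z)$. By (3), $\|H-H_{ij}\|_F\le2R$. Keeping only the views $a_1,\dots,a_s$ in the score,
$$\tau_P(y,x-z)\ge\frac{\|J_{P_0}(GWy)H\|_F^2}{\|P_0(GWy)\|^2}\ge\frac{\sigma_{\min}(H)^2}{3R^2}\ge\frac1{3R^2}\Big(\frac{c\Delta}{k^2\sqrt s}-2R\Big)^2 .$$
This is at least $L$ by the assumption on $\Delta$. $\square$

In the other direction, no map gives high scores throughout a cluster.

**Lemma 4** *For every admissible $P$ and every $i$, there are $y,z\in X_i$ with*
$$\sum_{x\in X_i}\tau_P(y,x-z)\le4\kappa Dn_i=\eta^2Ln_i .$$

PROOF: Let $q(y)=D\|P(y)\|^2-\|J_P(y)\Sigma_i^{1/2}\|_F^2$. Expand each coordinate of $P$ in the Hermite basis of $F_i$. A coefficient of degree $t$ contributes $D-t$ times its square to $\mathbf E q$. Hence $\mathbf Eq\ge0$.

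Put $Z=q-\mathbf Eq$, a polynomial of degree at most $2D$. Gaussian hypercontractivity gives $\mathbf EZ^4\le81^D(\mathbf EZ^2)^2$. By Hölder's inequality and Cauchy–Schwarz,
$$9^{-D}\|Z\|_2\le\mathbf E|Z|=2\,\mathbf EZ_+\le2\|Z\|_2\Pr[Z\ge0]^{1/2}.$$
So $F_i(q\ge0)\ge81^{-D}/4$, a bound that also holds if $Z=0$. By Lemma 2(c), some $y\in X_i$ has $q(y)\ge0$.

By Lemma 2(d), the average of $(x-z)(x-z)^\top$ over $x,z\in X_i$ is at most $4\Sigma_i$. With $J=J_P(y)$, the average numerator of $\tau_P(y,x-z)$ is therefore at most
$$4\,\mathrm{tr}(JB_iJ^\top)\le4\kappa\,\mathrm{tr}(J\Sigma_iJ^\top)\le4\kappa D\|P(y)\|^2 .$$
Some $z$ does at least as well as the average. $\square$

Write $M(S)=\max_i|S\cap X_i|$.

**Lemma 5 (Largest Cluster Lemma)** *For every $S\subseteq X$ and every $i$,*
$$|S\cap X_i|-\eta^2n_i\le\mathrm{top}(S)\le M(S).\tag{4}$$
*Suppose that $M=M(S)$ is attained at an index $i$ with $n_i\le2M$. Then, for some $j$, the set $U$ chosen in Step 1 satisfies*
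$$|U\cap X_j|\ge(1-3\eta)M,\qquad|U\triangle(S\cap X_j)|\le8\eta M .$$

PROOF: For the map of Lemma 3, only points in the cluster of $z$ contribute to (2), and each contributes at most $1$. This gives the upper bound in (4). For the lower bound, evaluate (2) at the pair $y,z$ from Lemma 4.

Each point of $U_{y,z}$ contributes at least $1-\eta$ to (2). So every candidate set has at most $M/(1-\eta)\le(1+2\eta)M$ points.

Apply Lemma 4 to the map found in Step 1 and the index $i$. By Markov's inequality, the resulting set $U_{y,z}$ misses at most $\eta n_i\le2\eta M$ points of $S\cap X_i$. Using (4) twice,
$$M(U)\ge\mathrm{top}(U)\ge\mathrm{top}(U_{y,z})\ge(1-2\eta-2\eta^2)M\ge(1-3\eta)M .$$
Let $j$ attain $M(U)$. Then $U$ has at most $5\eta M$ points outside $X_j$. Since $|S\cap X_j|\le M$, it misses at most $3\eta M$ points of $S\cap X_j$. $\square$

An error of order $\eta M$ could hide a small cluster entirely. Step 2 reduces the error until this cannot happen. Write $\gamma(\epsilon)=C\epsilon\log^{3/2}(1/\epsilon)\ge\epsilon$ for the error bound of the robust estimator with parameter $2\epsilon$. We choose $\eta$ so that $\gamma(\epsilon)$ is below a small absolute constant for all $\epsilon\le10\eta$.

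**Lemma 6 (Filter Lemma)** *Let $\epsilon_0\le\epsilon\le10\eta$. If $N(\hat\mu,\hat\Sigma)$ is within total variation distance $\gamma=\gamma(\epsilon)$ of $F_i$, then Steps 2(b) and 2(c) produce a set $U$ with $|U\triangle X_i|\le\epsilon n_i/2$.*

PROOF: Write $\hat x=A\bar x+b$, with $\bar x$ as in Lemma 2(d). In the coordinates $\hat x$, the two Gaussians are $N(0,I)$ and $N(b,AA^\top)$. Projecting onto lines shows that $\|b\|\le C\gamma$ and $\|AA^\top-I\|\le C\gamma$. In particular, for every witness $u$,
$$\tfrac12\Sigma_i\preceq\hat\Sigma\preceq2\Sigma_i,\qquad\|\hat\Sigma^{-1/2}(\mu_i-\hat\mu)\|\le\tfrac12,\qquad|\langle u,\mu_i-\hat\mu\rangle|\le1.\tag{5}$$

We first bound the loss from $X_i$. By Lemma 2(d), Step 2(b) keeps all of $X_i$. If $\langle v,\hat x\rangle^2>T$, then $\bar x$ has a component larger than $r$ in absolute value along the direction of $A^\top v$. So each deletion removes at most $C\sqrt{nd\ell}$ points of $X_i$. There are at most $n/n_0=dT/(\epsilon_0w_{\min})$ deletions. By (1), they remove at most $n_0\le\epsilon n_i/4$ points of $X_i$ in total.

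Any $n_0$ points kept by Step 2(b) have total squared norm at most $n_0dT\le2\gamma n_i$. Together with Lemma 2(d), this shows that the final set $U$ satisfies
$$\Big\|\sum_{x\in U\cap X_i}\hat x\hat x^\top-n_iI\Big\|\le C\gamma n_i .$$

Now let $o=|U\setminus X_i|$, and let $\Lambda$ be the top eigenvalue at termination. The stopping rule gives
$$\Lambda\le(1+C\gamma)n_i+oT+n_0dT .$$
If $o>0$, some other cluster $X_j$ has at least $o/k$ points in $U$. Let $u$ be a witness for the pair $i,j$, and let $v'$ be the unit vector along $\hat\Sigma^{1/2}u$. By (5) and Lemma 2(b), every $x\in X_j$ has
$$|\langle v',\hat x\rangle|\ge(\Delta-r-1)/\sqrt2\ge\Delta/2 .$$
Therefore
$$\Lambda\ge(1-C\gamma)n_i+\frac{o\Delta^2}{4k}.$$
Since $\Delta^2\ge8kT$, the two bounds give $o\le C\gamma kn_i/\Delta^2$. Finally, $\gamma\le C\epsilon\ell^{3/2}$ by (1), so $o\le\epsilon n_i/4$. $\square$

PROOF (of Theorem 1): We first justify running the robust estimator on sets that depend on the data. Regard $X_i$ as the first $n_i$ terms of an infinite independent sequence drawn from $F_i$. If $|U\triangle X_i|\le\epsilon n_i$, then $U$ arises from the first $|U|$ terms by replacing at most a $2\epsilon$ fraction.

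Fix $i$, a size $n'$, and one call of the estimator. The rest of the experiment defines an adversary for the first $n'$ terms: it submits $U$ if $U$ is such a corruption of them, and leaves them unchanged otherwise. There are at most $n^4$ such choices. So, with probability at least $1-\delta/2$, every call made with $|U\triangle X_i|\le\epsilon n_i$ returns a Gaussian within $\gamma(\epsilon)$ of $F_i$. Assume that this event also holds.

We claim that each pass through Steps 1–3 *recovers* a new component $j$. By this we mean that the final set has $|U\triangle X_j|\le\epsilon_0n_j$, and that the recorded estimate satisfies (5) for $F_j$.

Suppose this has been true so far. Then $S$ differs from the union of the unrecovered clusters in at most $\epsilon_0n\le\eta w_{\min}n/4$ points. If every component has been recovered, the loop stops.

Otherwise $M=M(S)\ge w_{\min}n/4$, so the loop continues. Each recovered cluster has at most $\eta M$ points in $S$. Thus $M$ is attained at an unrecovered cluster $X_i$, and $n_i\le2M$. Lemma 5 gives an index $j$ with $|U\cap X_j|\ge(1-3\eta)M$. This index is unrecovered, and
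$$|U\triangle X_j|\le\frac{8\eta n_j}{1-3\eta}+\frac{\eta n_j}2\le10\eta n_j .$$
By Lemma 6, each iteration of Step 2 halves this bound. The claim follows.

It remains to analyze $\Phi$. For $i\ne j$, put
$$\theta^2=(\hat\mu_i-\hat\mu_j)^\top(\hat\Sigma_i+\hat\Sigma_j)^{-1}(\hat\mu_i-\hat\mu_j).$$
Cauchy–Schwarz with a witness for the pair, together with (5), gives $\theta\ge(\Delta-2)/2$. Under $F_i$, the statistic in Step 4 is Gaussian. By (5), its mean is at least $\theta^2/2-\theta$ and its variance is at most $2\theta^2$. So $i$ fails to beat $j$ with probability at most $e^{-c\Delta^2}$. Summing over $j$ gives the error bound.

The algorithm solves $\mathrm{poly}(n)$ subproblems, each of size $\mathrm{poly}(n)$, which gives the running time. $\square$

For log-concave components, the next lemma replaces the Hermite expansion.

**Lemma 7** *Let $F$ be log-concave on $\mathbb R^d$ with covariance $\Sigma\succ0$. Let $\Gamma\succeq0$, and let $P$ be a polynomial map of degree at most $D$. With probability at least $1/2$ over $y\sim F$,*
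$$\mathrm{tr}\big(J_P(y)\Gamma J_P(y)^\top\big)\le CD^4d^2\,\mathrm{tr}(\Sigma^{-1}\Gamma)\,\|P(y)\|^2 .$$

PROOF: Assume $\Gamma\ne0$. After an affine change of variables, $F$ is isotropic, with density $f$. By [LV07, Theorem 5.14], $f(b)\ge e^{-Cd}\sup f$ for $\|b\|\le1/9$. With $\theta=1/(d+1)$, log-concavity then gives $f((1-\theta)x+\theta b)\ge cf(x)$ for every $x$ and every such $b$.

Fix a unit vector $\zeta$, and let $f^*(y)=\sup_tf(y+t\zeta)$ for $y\in\zeta^\perp$. Taking $b$ parallel to $\zeta$ shows that the integral of $f$ along the line $(1-\theta)y+\mathbb R\zeta$ is at least $c\theta f^*(y)$. Integrating over these lines gives $1\ge c\theta(1-\theta)^{d-1}\int f^*$. Hence $\int f^*\le Cd$.

Let $p$ be a scalar polynomial of degree at most $D$, and restrict it to a line in direction $\zeta$. If the restriction is nonzero, with complex roots $z_j$, then $p'(t)/p(t)=\sum_j1/(t-z_j)$. So the set where $|p'|>\lambda|p|$ lies within $D/\lambda$ of the real parts of the roots, and has length at most $2D^2/\lambda$. If the restriction is zero, this set is empty. Integrating over lines and rescaling, we get for every vector $\zeta$
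$$\Pr_{y\sim F}\big[|\partial_\zeta p(y)|>\lambda|p(y)|\big]\le CdD^2\|\zeta\|/\lambda.\tag{6}$$

Now take independent $g\sim N(0,I)$ and $\zeta\sim N(0,\Gamma)$, and put $p=\langle g,P\rangle$. Fix a point $y$ at which
$$V:=\mathrm{tr}(J_P\Gamma J_P^\top)>144\lambda^2\|P\|^2 .$$
The variable $\partial_\zeta p(y)=g^\top J_P\zeta$ has second moment $V$ and fourth moment at most $9V^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt V/2$ with probability at least $1/16$. Also, $|p(y)|>6\|P(y)\|$ has probability at most $1/36$. So $|\partial_\zeta p(y)|>\lambda|p(y)|$ with probability at least $1/30$.

Averaging (6) over $g$ and $\zeta$ shows that the set of such $y$ has measure at most $CdD^2\sqrt{\mathrm{tr}\,\Gamma}/\lambda$. Choose $\lambda$ to make this equal to $1/2$. $\square$

PROOF (of Theorem 2): Let $x,z\in X$ and $\xi=x-z$.

Suppose first that $x,z\in X_i$. The numerator of $\tau_P(y,\xi)$ is $\mathrm{tr}(J_P\Gamma J_P^\top)$, where $\Gamma=\sum_a\Pi_a\xi\xi^\top\Pi_a$. By Assumption 1 and Lemma 2(b),
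$$\mathrm{tr}(\Sigma_i^{-1}\Gamma)\le\kappa\,\mathrm{tr}(B_i^{-1}\Gamma)=\kappa\,\xi^\top B_i^{-1}\xi\le4\kappa dr^2 .$$
The inequality in Lemma 7 has degree at most $2D$ in $y$. So by Lemma 2(c), every admissible $P$ has $\tau_P(y,\xi)\le C\kappa D^4d^3r^2$ at some $y\in X_i$. For $C_2$ large enough, the algorithm joins $x$ and $z$.

Suppose next that $x\in X_i$ and $z\in X_j$ with $i\ne j$. Let $W$ have as its rows the $s$ witnesses $u_1,\dots,u_s$ of this pair, which lie in views $a_1,\dots,a_s$. For every $y\in X$, the point $Wy$ is within $r\sqrt s$ of one of the points $W\mu_l$. Take $P_0$ from Lemma 1 for these points and this radius, and set $P(y)=P_0(Wy)$. Then
$$J_P(y)\Pi_{a_b}\xi=\langle u_b,\xi\rangle\,\partial_bP_0(Wy),\qquad|\langle u_b,\xi\rangle|\ge\Delta-2r\ge\Delta/2 .$$
Hence $\tau_P(y,\xi)\ge\Delta^2/(12sr^2)\ge C_2\kappa D^4d^3r^2$ for all $y\in X$. The algorithm does not join $x$ and $z$. $\square$

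The dimension count behind Lemma 1 also produces the hard instances.

**Lemma 8 (Cubature Lemma)** *There is a distribution on $\mathbb R^s$, with between $2$ and $k$ atoms, that matches $N(0,I_s)$ in all moments of degree less than $D$. There is also one with exactly $k$ atoms, of weights in $[\frac1{2k},\frac3{2k}]$, that matches all moments of degree less than $c\min\{D,\log k\}$.*

PROOF: For the first statement, two opposite points suffice if $D\le2$. Otherwise we use Tchakaloff's theorem [BT06]. It states that a measure on $\mathbb R^s$ with finite moments up to degree $t$ shares these moments with a positive measure on at most $\binom{s+t}{s}$ points. For $t=D-1$ this number is at most $k$. Since the variances match, there are at least two atoms.

For the second statement, let $t_0=\min\{D-1,\lfloor\log k\rfloor\}$ and $t=\lfloor c_0t_0\rfloor$, for a small constant $c_0$. Then $t+1\ge\frac{c_0}2\min\{D,\log k\}$, so it suffices to match the moments up to degree $t$. This is trivial if $t=0$. Otherwise $\log k\ge1/c_0$, and $N=\binom{s+t}{t}$ satisfies
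$$\log N\le c_0t_0\log\frac{e(s+t_0)}{c_0t_0}\le\Big(c_0\log\frac e{c_0}+c_0\Big)\log k .$$
Here we used $((s+t_0)/t_0)^{t_0}\le\binom{s+t_0}{t_0}\le k$. For small $c_0$, it follows that $9^tN^4\le\sqrt k$.

Let $\phi\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $t$. Hypercontractivity gives $\mathbf E\|\phi\|^4\le9^tN^2$. Draw $c_1,\dots,c_k$ independently from $N(0,I_s)$, and put
$$A=\frac1k\sum_i\phi(c_i)\phi(c_i)^\top,\qquad b=\mathbf E\phi-\frac1k\sum_i\phi(c_i).$$
By Markov's inequality, with positive probability the points are distinct and
$$\|A-I\|_F^2\le\frac{4\cdot9^tN^2}k,\qquad\|b\|^2\le\frac{4N}k,\qquad\max_i\|\phi(c_i)\|^4\le4k\,9^tN^2 .$$
Set $w_i=(1+\phi(c_i)^\top A^{-1}b)/k$. Then $\sum_iw_i\phi(c_i)=\mathbf E\phi$, which includes $\sum_iw_i=1$. Moreover,
$$|kw_i-1|\le C(9^tN^4/k)^{1/4}\le Ck^{-1/8}\le1/2 .\qquad\square$$

PROOF (of Theorem 3): In this proof, implied constants may depend on $k$ and $s$. Take either distribution from Lemma 8. Let it have atoms $c_i$ and weights $w_i$, and match the moments of degree less than an integer $t\ge1$. After a generic rotation, any two atoms differ by at least some $g>0$ in every coordinate. Put $\sigma^2=g^2/(g^2+\Delta^2)$ and $\rho=\sqrt{1-\sigma^2}$.

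For a unit vector $v\in\mathbb R^{d/s}$, define a mixture as follows. Component $i$ has weight $w_i$ and independent views
$$x^{(a)}\sim N(\rho c_{i,a}v,\ I-\rho^2vv^\top),\qquad a=1,\dots,s .$$
Since $\rho g/\sigma=\Delta$, the vector $v/\sigma$ is a witness for every pair in every view. Let $v$ range over a set $\mathcal V$ of $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Random vectors provide such a set.

Let $1+\psi_v$ be the density of the mixture relative to $N(0,I_d)$. In terms of the orthonormal Hermite polynomials $h_\alpha$ on $\mathbb R^s$, Mehler's formula and moment matching give
$$\psi_v(x)=\sum_{|\alpha|\ge t}\rho^{|\alpha|}\Big(\sum_iw_ih_\alpha(c_i)\Big)\,h_\alpha\big(\langle v,x^{(1)}\rangle,\dots,\langle v,x^{(s)}\rangle\big).$$
Cramér's inequality $|h_j(z)|\le Ce^{z^2/4}$ for univariate Hermite polynomials shows that $h_\alpha(c_i)=O(1)$, uniformly in $\alpha$. Hence, in $L^2(N(0,I_d))$,
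$$|\langle\psi_v,\psi_{v'}\rangle|\le O(1)\sum_{|\alpha|\ge t}\big(\rho^2|\langle v,v'\rangle|\big)^{|\alpha|}.$$
For $v\ne v'$ this is $O(d^{-t/4})$. For $v=v'$ it is at most $\beta=O(\sigma^{-2s})=\exp(O(d^{1/4}))$.

Fix a query $q$, let $\lambda=d^{-t/9}$, and let $E=\{v\in\mathcal V:|\langle q,\psi_v\rangle|>\lambda\}$. Sum the $\psi_v$ over $E$ with the signs of $\langle q,\psi_v\rangle$, and apply Cauchy–Schwarz:
$$|E|^2\lambda^2\le|E|\beta+|E|^2\,O(d^{-t/4}).$$
For large $d$ this gives
$$|E|\le2\beta/\lambda^2=\exp(O(d^{1/4})).\tag{7}$$
The same argument applies to a single component in place of the mixture, with $t=1$.

Let the oracle return the expectation under $N(0,I_d)$ whenever this answer is valid, and the true expectation otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is the expectation under $N(0,I_d)$. Its queries and its output $\Phi$ do not depend on $v$. By (7), this is the actual run for all but $\exp(O(d^{1/4}))$ vectors $v$.

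Now apply (7) to each single component and each indicator of $\{\Phi=b\}$. Outside another $\exp(O(d^{1/4}))$ vectors, every $F_i(\Phi=b)$ is within $d^{-1/9}$ of the standard Gaussian measure of $\{\Phi=b\}$. The exceptional vectors form an $o(1)$ fraction of $\mathcal V$. $\square$

**Remark.** For fixed $s$, a reduction supports the exponent $k^{1/s}$ beyond statistical queries. Take independent samples $z_1,\dots,z_s$ from a single-view mixture of $k_0$ Gaussians with a common covariance and separation $\Delta_0$. Form the views $x^{(a)}=\sum_bO_{ab}z_b$, where $O$ is a random orthogonal matrix drawn once. The result is a mixture of $k=k_0^s$ Gaussians with conditionally independent views.

A row of $O$ has inner product at most $\theta$ in absolute value with a given unit vector with probability at most $C\theta\sqrt s$. By a union bound, with probability $1-\delta$ every pair is separated by $c\delta\Delta_0/(k^2s^{3/2})$ in every view. Clustering the new mixture clusters the original one. So any algorithm with exponent $o(k^{1/s})$ for $s$ views would cluster sufficiently separated parallel pancakes with exponent $o(k_0)$.
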